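# A SHORT PROOF OF COVARIANCE CONCENTRATION FOR PARTIALLY OBSERVED AUTOREGRESSIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Rao, Javidi, Eldar and Goldsmith on estimating the covariance matrices of a vector autoregressive (VAR) process from noisy, randomly masked samples. Its entrywise and operator norm bounds are both derived from one scalar tail inequality, which is proved from first principles. The main observation is that, given the masks, the relevant log moment generating function is bounded by an affine function of the observation counts. The masks can then be averaged out directly. The resulting bounds hold at every sample size and have explicit remainders. They recover the published constants, except in the entrywise bound at lag zero. That constant is shown to be incorrect and is replaced by the best possible one.

***Index Terms*—** covariance estimation, autoregressive processes, missing data, concentration inequalities

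## 1. INTRODUCTION

A VAR process is a sequence of vectors $x_t\in\mathbf R^n$ generated by

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,Q_w),\quad t\ge0. \tag{1}$$

Its covariance matrices can be estimated even when coordinates are lost or attenuated at random, by reweighting the empirical covariance. Theorem 1 of Rao, Javidi, Eldar and Goldsmith [1] bounds the error of this estimator. Their guarantees for structured covariance estimation and system identification rest on that theorem.

The analysis has to handle two sources of randomness together. Given the masks, the error is a Gaussian quadratic form, but the mean and variance of that form depend on the masks.

### 1.1. Contribution

We give a short proof of [1, Theorem 1], based on three simplifications.

1. The state plus the observation noise is treated as one Gaussian vector. It is never expanded into innovation, noise and cross terms.
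2. The conditional variance is bounded by a linear function of the observation counts, which also govern the conditional mean. Both are averaged out in one step. No high-probability estimate of a random Frobenius norm is needed, nor any inequality for quadratic forms in the masks.
3. One lemma serves both norms and every lag, with arbitrary dependence among the coordinates of a mask.

The tools are a one-dimensional Gaussian integral, convexity, the Cauchy–Schwarz and Markov inequalities, and a net of the sphere. No concentration theorem is quoted.

The proof also gives the optimal entrywise constants. The constant 8 in [1] is correct and optimal at every positive lag. At lag zero it must be 24.

### 1.2. Related Work

The proof of [1, Theorem 1] is deferred to a supplement [2], which we know only through the account of Dalle and De Castro [3]. They report that it combines discrete and Gaussian concentration while overlooking the randomness of one quantity in the bound. Their own analysis inserts a Chernoff bound for the masks into a purpose-built conditional Hanson–Wright inequality. It gives an entrywise bound for binary masks and large $T$, with an unspecified constant. It also allows Markov dependence of the masks in time, which is outside the model of [1].

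For independent Bernoulli masks and sub-Gaussian innovations, related quadratic forms are studied in [4], and operator norm bounds at lags zero and one appear in [5]. The recent paper [6] conditions on the masks, applies chaining bounds, and then uses a second round of concentration for the mask-dependent terms.

The closest method is that of Zhou [7], who averages a conditional moment generating function over Bernoulli masks. Bilinear forms and bounded multipliers are treated in [8]. The conditional exponent in [7] is quadratic in the masks and requires a separate theorem on Bernoulli quadratic forms. We use the same order of integration, but make the exponent affine first.

The remaining devices are standard. The Gaussian calculation is of the kind in [9], and splitting a sum into independent classes is as in [10]. Bounding the covariance of a whole trajectory is as in [11]. The net argument [12] was already used for this problem in [13].

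Section 2 describes the model, Section 3 states the results, and Section 4 proves them.

**Notation** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and largest-entry norms. The entrywise product is $\circ$, and $\langle U,G\rangle=\mathrm{Tr}(U^\intercal G)$. The vectors $e_i$ form the standard basis, and $\mathbf 1(\cdot)$ is an indicator.

## 2. PROBLEM DESCRIPTION

Let $x_t$ follow (1) from a fixed $x_0$, with $\sigma=\|A\|_2<1$. The stationary covariance at lag $k$ is

$$\Sigma^k=\sum_{j\ge0}A^jQ_w(A^\intercal)^{j+k}.$$

For $1\le t\le T$ we observe

$$z_t=p_t\circ y_t,\qquad y_t=x_t+v_t,\qquad v_t\overset{\text{iid}}{\sim}\mathcal N(0,Q_v).$$

The masks $p_t$ are iid vectors with an arbitrary distribution on $[0,p_u]^n$. The sequences $w$, $v$ and $p$ are independent. This covers all four scenarios of [1].

Fix $0\le k<T$ and put $N=T-k$. Let $\theta(k)=\mathbb E[p_tp_{t+k}^\intercal]$, and assume that its smallest entry $\theta(k)_*$ is positive. The estimator of [1] and its error are

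$$\hat\Sigma^k_{ij}=\frac{1}{N\theta(k)_{ij}}\sum_{t=1}^N(z_t)_i(z_{t+k})_j-(Q_v)_{ij}\mathbf 1(k=0),\qquad \Delta\Sigma^k=\hat\Sigma^k-\Sigma^k.$$

For $\delta\in(0,1)$, define

$$m=\frac{N\theta(k)_*}{p_u^2},\qquad L=\log\frac{6n^2}{\delta},\qquad \epsilon=\frac Lm,\qquad M=\max\left(\frac{\|Q_w\|_2}{(1-\sigma)^2},\|Q_v\|_2\right).$$

Here $m$ acts as an effective sample size. Assuming $\|x_0\|_2=o(T^{-1/2})$, Theorem 1 of [1] asserts that with probability at least $1-\delta$,

$$\|\Delta\Sigma^k\|_{\max}\le\gamma,\qquad \|\Delta\Sigma^k\|_2\le4\sqrt n\,\gamma,\qquad\text{where }\gamma=M\sqrt{8\epsilon}, \tag{2}$$

with terms of smaller order than $N^{-1/2}$ omitted.

## 3. ESTIMATING THE COVARIANCE MATRICES

### 3.1. General Case

Let $\kappa=3$ if $k=0$ and $\kappa=1$ if $k\ge1$, and set

$$K=\frac{\|Q_w\|_2+4\|x_0\|_2^2}{(1-\sigma)^2}+\|Q_v\|_2 .$$

**Theorem 1.** *For every $x_0$, $T>k$ and $\delta\in(0,1)$, the following hold together with probability at least $1-\delta$:*

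$$\|\Delta\Sigma^k\|_{\max}\le K\left(\sqrt{2\kappa\epsilon}+31\epsilon\right), \tag{3}$$

$$\|\Delta\Sigma^k\|_2\le K\left(4\sqrt{2n\epsilon}+91n\epsilon\right). \tag{4}$$

Under the initial condition of [1], $K\le2M+o(1/T)$. The leading terms of (3) and (4) are therefore at most $\sqrt\kappa\,\gamma$ and $4\sqrt n\,\gamma$. This proves the operator norm bound in (2) at every lag, and the entrywise bound at every positive lag, with the published constants.

At lag zero the entrywise bound is $\sqrt3\,\gamma$. If $Q_v=0$, then $K=M+o(1/T)$ and the published constant holds at this lag too.

The remainders are of lower order as soon as $\epsilon\to0$ in (3) and $n\epsilon\to0$ in (4). In particular, the dimension may grow with $T$.

### 3.2. Optimality of the Entrywise Constants

The factor $\sqrt3$ at lag zero cannot be removed.

**Theorem 2.** *Fix $k\ge0$ and $0<c<8\kappa$. There are a model with $n=1$, $x_0=0$ and a level $\delta\in(0,1)$ such that, for every sequence $\zeta_T=o(T^{-1/2})$,*

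$$\lim_{T\to\infty}\mathbb P\left(|\Delta\Sigma^k|>M\sqrt{c\epsilon}+\zeta_T\right)>\delta .$$

Thus the only assertion in (2) that Theorem 1 does not recover is false, and (3) corrects its constant by the smallest possible factor.

## 4. PROOFS

### 4.1. Decomposition of the Error

The case $K=0$ is trivial, so rescale to have $K=1$. The stacked vector $y=(y_1,\dots,y_T)$ is Gaussian, with mean $\mu=(A^tx_0)_t$ and covariance $\Gamma$. Since $\mathrm{Cov}(x_t,x_{t+d})=\sum_{j<t}A^jQ_w(A^\intercal)^{j+d}$, block $(t,t+d)$ of $\Gamma$ has operator norm at most

$$r_d=\frac{\sigma^d\|Q_w\|_2}{1-\sigma^2}+\|Q_v\|_2\mathbf 1(d=0),\qquad d\ge0.$$

Summing the geometric series gives $r_0+2\sum_{d\ge1}r_d+4\|x_0\|_2^2\le1$. In particular, $r_0\le1$ and $r_1\le1/2$.

The norm of a symmetric block matrix is at most its largest row sum of block norms. Hence $\Gamma\preceq I$. For the same reason, every $u\in\mathbf R^{nT}$ supported on at most two time instants satisfies

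$$u^\intercal(\Gamma+2\mu\mu^\intercal)u\le(r_0+r_1+4\|x_0\|_2^2)\|u\|_2^2\le(1-r_1)\|u\|_2^2. \tag{5}$$

Define weight matrices $W_t$ by

$$(W_t)_{ij}=\frac{\theta(k)_*}{\theta(k)_{ij}}\cdot\frac{(p_t)_i(p_{t+k})_j}{p_u^2}.$$

Their entries lie in $[0,1]$ and have mean $m/N$. Let $D=\sum_t(W_t-\mathbb EW_t)$ be the matrix of centered observation counts. Sums over $t$ run from $1$ to $N$.

Put $C_t=\mathbb E[y_ty_{t+k}^\intercal]$ and $C=\Sigma^k+Q_v\mathbf 1(k=0)$, so that $\|C\|_2\le r_k$. Then

$$m\,\Delta\Sigma^k=\underbrace{\sum_tW_t\circ(y_ty_{t+k}^\intercal-C_t)}_{G}\;+\;C\circ D\;+\;\underbrace{\sum_tW_t\circ(C_t-C)}_{R}. \tag{6}$$

The term $R$ is the initial transient. Since $C_t-C=A^t(x_0x_0^\intercal-\Sigma^0)(A^\intercal)^{t+k}$,

$$\|R\|_{\max}\le\frac{\|x_0\|_2^2+\|Q_w\|_2/(1-\sigma^2)}{1-\sigma^2}\le1. \tag{7}$$

### 4.2. The Tail Inequality

Let $\chi=1$ if $k=0$ and $\chi=2$ if $k\ge1$.

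**Lemma 1.** *Let $X=\langle U,G\rangle+\beta D_{ij}$, where $\|U\|_F\le1$ and $|\beta|\le1$. Suppose that $V\ge1$ and*

$$V\ge\frac{2(1-r_1)}{\chi}\|U\|_F^2+\chi\beta^2 .$$

*Then $\mathbb P\big(X>\sqrt{2Vm\ell}+30\ell\big)\le e^{-\ell}$ for every $\ell>0$.*

*Proof.* Fix $0<\lambda\le1/4$.

**Averaging over $y$.** Condition on the masks. Let $B$ have block $U\circ W_t$ in position $(t,t+k)$ for $t\le N$, and zeros elsewhere. With $H=(B+B^\intercal)/2$,

$$\langle U,G\rangle=y^\intercal Hy-\mathbb E[y^\intercal Hy\mid p],\qquad \|H\|_2\le\max_t\|U\circ W_t\|_2\le1.$$

Diagonalize $\Gamma^{1/2}H\Gamma^{1/2}$, whose eigenvalues $\alpha_l$ lie in $[-1,1]$. Let $\eta_l$ be the coordinates of $\Gamma^{1/2}H\mu$ in the eigenbasis. Then $\langle U,G\rangle$ is distributed as $\sum_l[\alpha_l(g_l^2-1)+2\eta_lg_l]$, with independent standard normal $g_l$. For each summand,

$$\log\mathbb Ee^{\lambda[\alpha(g^2-1)+2\eta g]}=-\lambda\alpha-\tfrac12\log(1-2\lambda\alpha)+\frac{2\lambda^2\eta^2}{1-2\lambda\alpha}\le\frac{\lambda^2(\alpha^2+2\eta^2)}{1-2\lambda},$$

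by the power series of the logarithm. The key estimate is

$$\begin{aligned}\sum_l(\alpha_l^2+2\eta_l^2)&=\mathrm{Tr}\big(\Gamma H(\Gamma+2\mu\mu^\intercal)H\big)\\&\le(1-r_1)\|H\|_F^2\\&\le\frac{1-r_1}{\chi}\sum_{a,b}U_{ab}^2\,(m+D_{ab}).\end{aligned}$$

For the first inequality, use $\Gamma\preceq I$ to drop the leading factor. Then apply (5) to each row of $H$, noting that a row at time $t$ is supported on the times $t\pm k$.

For the second, $\|H\|_F^2\le\|B\|_F^2/\chi$, because $B$ and $B^\intercal$ have disjoint supports when $k\ge1$. Also $\sum_t(W_t)_{ab}^2\le\sum_t(W_t)_{ab}=m+D_{ab}$.

Writing $h=\dfrac{(1-r_1)\lambda^2}{\chi(1-2\lambda)}\le2\lambda^2$, we obtain an exponent that is affine in $D$:

$$\log\mathbb E[e^{\lambda X}\mid p]\le mh\|U\|_F^2+\Big[\lambda\beta D_{ij}+h\sum_{a,b}U_{ab}^2D_{ab}\Big]. \tag{8}$$

**Averaging over the masks.** The absolute values of the coefficients in the bracket sum to at most $s=\lambda|\beta|+2\lambda^2\le3\lambda/2$. The bracket is therefore a convex combination of the variables $\pm sD_{ab}$. By convexity of the exponential, it suffices to bound $\mathbb Ee^{\xi D_{ab}}$ for $\xi=\pm s$.

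The matrices $W_t$ split into $\chi$ classes, each consisting of independent matrices. This is immediate for $k=0$. For $k\ge1$, split by the parity of $\lfloor t/k\rfloor$, which makes the pairs $\{t,t+k\}$ within a class disjoint.

Any random variable $W\in[0,1]$ satisfies $\mathbb Ee^{xW}\le1+(e^x-1)\mathbb EW\le\exp((e^x-1)\mathbb EW)$. Apply this within each class, and use Cauchy–Schwarz between the classes if there are two. This gives

$$\log\mathbb Ee^{\xi D_{ab}}\le\frac m\chi\left(e^{\chi\xi}-1-\chi\xi\right)\le m\left(\frac{\chi s^2}{2}+s^3\right), \tag{9}$$

where we used $e^x\le1+x+x^2/2+|x|^3/4$ for $|x|\le1$.

**Choosing $\lambda$.** Since $\lambda\le1/4$,

$$h\le\frac{(1-r_1)\lambda^2}{\chi}+4\lambda^3,\qquad \frac{\chi s^2}{2}+s^3\le\frac{\chi\beta^2\lambda^2}{2}+9\lambda^3 .$$

Thus (8) and (9) yield $\log\mathbb Ee^{\lambda X}\le m(V\lambda^2/2+13\lambda^3)$. By Markov's inequality, with probability at least $1-e^{-\ell}$,

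$$X\le\ell/\lambda+mV\lambda/2+13m\lambda^2 .$$

Take $\lambda=\min\big(1/4,\sqrt{2\ell/(Vm)}\big)$. The three terms are at most $\sqrt{Vm\ell/2}+4\ell$, $\sqrt{Vm\ell/2}$ and $26\ell$, respectively. ∎

### 4.3. Proof of Theorem 1

**Entrywise bound.** Apply Lemma 1 with $(U,\beta)=\pm(e_ie_j^\intercal,C_{ij})$ and $\ell=L$. We may take $V=\kappa$, because

$$2+r_0^2\le3\quad(k=0),\qquad 1-r_1+2r_k^2\le1\quad(k\ge1),$$

the latter since $r_k\le r_1\le1/2$. Outside an event of probability at most $2n^2e^{-L}=\delta/3$,

$$\|G+C\circ D\|_{\max}\le\sqrt{2\kappa mL}+30L.$$

Together with (6), (7) and $L\ge1$, this proves (3).

**Operator norm bound.** For $n\le5$, (4) follows from (3) and $\|\cdot\|_2\le n\|\cdot\|_{\max}$. Assume $n\ge6$.

Apply Lemma 1 with $U=0$, $\beta=\pm r_k$, $V=1$ and $\ell=L$, for all $i,j$. Outside an event of probability at most $\delta/3$,

$$\|C\circ D\|_2\le\|C\|_F\|D\|_{\max}\le\sqrt n\,r_k\|D\|_{\max}\le\sqrt{2nmL}+30nL .$$

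Next let $\mathcal S$ be a maximal $1/4$-separated subset of the unit sphere. Comparing volumes gives $|\mathcal S|\le9^n$. Approximating the top singular vectors of $G$ by points of $\mathcal S$ gives

$$\|G\|_2\le\max_{u,u'\in\mathcal S}u^\intercal Gu'+\tfrac12\|G\|_2.$$

Apply Lemma 1 with $U=uu'^\intercal$, $\beta=0$, $V=2$ and $\ell=nL$, for all $u,u'\in\mathcal S$. Outside an event of probability at most $(81\delta/(6n^2))^n\le\delta/3$,

$$\|G\|_2\le4\sqrt{nmL}+60nL .$$

Finally, $\|R\|_2\le n\le nL$ by (7). Adding the three bounds in (6) and using $4+\sqrt2\le4\sqrt2$ proves (4). The three exceptional events have total probability at most $\delta$. ∎

The same proof covers a stationary start. In that case $\mu=0$ and $R=0$, and the term $4\|x_0\|_2^2$ is omitted from $K$.

### 4.4. Proof of Theorem 2

Take $n=1$, $A=0$, $x_0=0$ and $Q_w=Q_v=p_u=1$. Then $M=1$ and the $y_t$ are iid $\mathcal N(0,2)$.

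For $k=0$, let $p_t$ be Bernoulli with mean $\rho$. Then $m=T\rho$ and

$$\Delta\Sigma^0=\frac1T\sum_t\left(\frac{p_ty_t^2}{\rho}-2\right).$$

By the central limit theorem, $\sqrt m\,\Delta\Sigma^0$ converges in law to $\mathcal N(0,\tau^2)$ with $\tau^2=12-4\rho$. Choose $\rho$ small enough that $c<2\tau^2$.

For $k\ge1$, let $p_t=1$, so that $m=N$ and $\Delta\Sigma^k=N^{-1}\sum_ty_ty_{t+k}$. A stationary, centered, $k$-dependent sequence with finite third moments obeys the central limit theorem, with limiting variance equal to the sum of its autocovariances [14]. Here the summands are uncorrelated and have variance 4. So $\sqrt m\,\Delta\Sigma^k$ converges in law to $\mathcal N(0,\tau^2)$ with $\tau^2=4$, and again $c<2\tau^2$.

In both cases the limit in Theorem 2 equals

$$\mathbb P\left(|g|>\sqrt{c\log(6/\delta)}\,/\tau\right),\qquad g\sim\mathcal N(0,1).$$

As $\delta\to0$, this is $\delta^{c/(2\tau^2)+o(1)}$, which exceeds $\delta$ for all small $\delta$. ∎

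For a concrete failure of (2), take $k=0$, $\rho=1$, $c=8$ and $\delta=0.001$. The limiting failure probability is $\mathbb P(|g|>\sqrt{\log6000})\approx0.0032$.

## 5. CONCLUSION

Both covariance bounds of [1] follow from a single moment generating function estimate. The observation counts control the conditional mean and the conditional variance linearly, so the two need not be concentrated separately. The argument gives explicit bounds at every sample size and the optimal entrywise constants: 8 at positive lags and 24 at lag zero.
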